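# Where Should the Extra Steps Go? A Stochastic Dominance Criterion for Accelerated Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduced methods such as MiG form each snapshot by averaging inner iterates. AVR-SExtraGD takes a second step on the same sample in a set $K$ of inner iterations, and the accelerated rate has been claimed for every $K$. We show that the position of $K$ within the epoch decides whether the method is accelerated. For every fixed pattern of extra steps, the complexity $\mathcal O((n+\sqrt{n\kappa})\log(1/\epsilon))$ is attainable if and only if the snapshot weights dominate the uniform weights in second-order stochastic dominance. Otherwise, every admissible tuning either cycles on some problem with the Elastic-Net regularizer or needs $\Omega(\min\{\kappa,n\sqrt\kappa\})$ gradients. For example, extra steps in the first and last thirds of the epoch preserve acceleration, while extra steps in the middle third destroy it. Our results also cover MiG with general bounded snapshot weights. The main tool is that the expected objective curve of a stochastic inner loop is convex up to its accumulated noise.

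## 1 Introduction

We study the composite convex problem

$$\min_{x\in\mathbb R^d}\Big\{P(x)=F(x)+R(x)=\frac1n\sum_{i=1}^n f_i(x)+R(x)\Big\},\tag{1}$$

where each $f_i$ is $L$-smooth and $R$ has an inexpensive proximal operator. Lasso, Elastic-Net and regularized logistic regression have this form. We write $x_*$ for a minimizer and $P_*=P(x_*)$. If $R$ is $\mu$-strongly convex (SC), we set $\kappa=L/\mu$.

### 1.1 Recent Research Progress

SVRG (Johnson & Zhang (2013)) and Prox-SVRG (Xiao & Zhang (2014)) solve SC problems with $\mathcal O((n+\kappa)\log(1/\epsilon))$ gradients. Katyusha (Allen-Zhu (2017)) and MiG (Zhou et al. (2018)) replace $\kappa$ by $\sqrt{n\kappa}$, which is optimal for $\kappa\ge n$ (Woodworth & Srebro (2016)). Later accelerated methods include those of Lan et al. (2019), Song et al. (2020) and Liu et al. (2022). Each analysis prescribes snapshot weights that make its inequalities telescope. We know of no earlier characterization of the weights that give acceleration.

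AVR-SExtraGD was proposed in *Accelerated Variance Reduced Stochastic Extragradient Method for Sparse Machine Learning Problems*, cited below as [AVR]. Its proof treats the case where every iteration takes two steps. It then argues that mixing these iterations with MiG iterations is harmless, because both methods converge. The proof also treats the second gradient as unbiased, although its query point depends on the sample. Reuse of a sample has been analyzed in other settings by Mishchenko et al. (2020) and Agarwal et al. (2020).

Our proofs build on three earlier ideas. Barzilai et al. (2025) showed that the objective curve of deterministic gradient descent on a smooth convex function is convex for steps up to $1.75/L$. Comparing stochastic iterates with one another is familiar from last-iterate analysis (Shamir & Zhang (2013)). Finally, the heavy-ball method can cycle (Lessard et al. (2016)), and one block of our counterexample adapts the roots-of-unity cycles of Goujaud et al. (2023).

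### 1.2 Our Main Contributions

We ask whether it matters *where* in the epoch the extra steps are taken.

- We prove accelerated rates for all bounded snapshot weights that satisfy a dominance condition, in both the SC and non-SC cases. The proof accounts for the reused sample.
- We construct exact cycles when the condition fails by a fixed margin. This gives a necessary and sufficient condition for each fixed pattern of extra steps. In particular, Theorem 1 of [AVR] is false for general $K$.
- We show that a small change of weights restores acceleration for every $K$.

## 2 Related Work

### 2.1 Basic Assumptions

**Assumption 1** (Smoothness). *Each $f_i$ is convex and $L$-smooth.*

**Assumption 2** (Regularizer). *$R$ is proper, lower semi-continuous and $\mu$-strongly convex with $\mu\ge0$, and $P$ has a minimizer.*

### 2.2 MiG and AVR-SExtraGD

Fix $m\ge2$ and $K\subseteq\{1,\dots,m\}$. Iterations in $K$ take two proximal steps and the others take one. An epoch therefore has $M=m+|K|$ steps. Let $k(j)$ be the iteration containing step $j$. As in the theorems of [AVR], both steps have the same size.

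**Algorithm 1** (AVR-SExtraGD with snapshot weights $w$)

**Input:** $\tilde x^0\in\operatorname{dom}R$, $\eta>0$, $\beta\in(0,1]$, and $w_1,\dots,w_M\ge0$ with $\sum_jw_j=M$.

**Initialize:** $x_0=\tilde x^0$ and $\rho=1+\eta\mu$.

For $s=1,\dots,S$:

1. Set $\tilde x=\tilde x^{s-1}$ and compute $\nabla F(\tilde x)$. Draw $i_1,\dots,i_m$ independently and uniformly. Write $y_j=\beta x_j+(1-\beta)\tilde x$.
2. For $j=1,\dots,M$, with $i=i_{k(j)}$, set
$$x_j=\operatorname{Prox}^R_\eta\big(x_{j-1}-\eta[\nabla f_i(y_{j-1})-\nabla f_i(\tilde x)+\nabla F(\tilde x)]\big).$$
3. Set $\tilde x^s=\sum_{j=1}^M\nu_jy_j$, where $\nu_j\propto\rho^{k(j)-1}w_j$ and $\sum_j\nu_j=1$. Start the next epoch from $x_M$.

The snapshot of [AVR] gives each iteration one share, split between its steps. These *original weights* are

$$w_j=\frac Mm\quad\text{if }k(j)\notin K,\qquad w_j=\frac M{2m}\quad\text{if }k(j)\in K.\tag{2}$$

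For $k\notin K$, the half iterate is left undefined in [AVR]. We read it as the full iterate, so that $K=\emptyset$ gives MiG.

Throughout,

$$\gamma=\eta\beta,\qquad\theta=\eta\mu M,\qquad W=\max_jw_j,\qquad\Delta_s=P(\tilde x^s)-P_*.$$

## 3 Our Dominance Criterion

Define

$$H_\tau=\sum_{j=1}^M(w_j-1)(\tau-j)_+\quad(1\le\tau\le M),\qquad\lambda=\max_\tau\frac{H_\tau}{\tau-1/2}.\tag{3}$$

We call $\lambda\ge0$ the *lag* of the snapshot. We make three remarks.

- The usual telescoping argument bounds the plain average of the inner objective values, whereas the snapshot pays their $w$-average. Convex nonincreasing sequences are generated by constants and the hinges $(\tau-j)_+$. Thus $H_\tau\le0$ for all $\tau$ says that the $w$-average is no larger on any such sequence. This is second-order stochastic dominance (Hadar & Russell (1969)).
- Under (2), late extra steps move weight toward the beginning of the trajectory and create lag.
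- The choice $w\equiv1$ has $\lambda=0$ for every $K$. It amounts to counting both iterates of a double iteration in full.

To compare different epoch lengths, we call a finite union $\mathcal K\subseteq[0,1]$ of intervals with rational endpoints a *pattern*. For $m$ a multiple of the denominators, it defines $K=\{k:(\frac{k-1}m,\frac km)\subseteq\mathcal K\}$. For patterns, the criterion becomes

$$\int_0^p\big(|\mathcal K\cap[0,u]|-u|\mathcal K|\big)\,du\ \ge\ 0\qquad\text{for all }p\in[0,1].\tag{4}$$

In words, the extra steps must be ahead of an even schedule on average over every initial part of the epoch.

## 4 Convergence Analysis

All proofs are in the appendices.

### 4.1 For SC Problems

**Theorem 1** (Strongly Convex). *Suppose that Assumptions 1 and 2 hold with $\mu>0$, and that $\lambda<1/2$. Set*

$$\gamma_0=\frac{1-2\lambda}{208W^2L},\qquad\beta=\min\Big\{\frac12,\sqrt{3\mu M\gamma_0}\Big\},\qquad\eta=\frac\beta{3\mu M}.$$

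*Then $\mathbb E\Delta_S\le6(1+\beta/3)^{-S}\Delta_0$. For $m=\Theta(n)$, the oracle complexity is*

$$\mathcal O\Big(\Big(n+W\sqrt{\frac{n\kappa}{1-2\lambda}}\Big)\log\frac{\Delta_0}\epsilon\Big).$$

*Without any condition on $\lambda$, the weights (2) attain $\tilde{\mathcal O}(n+\kappa)$ with $\beta=0.9$ and a suitable $\eta$.*

### 4.2 For Non-SC Problems

**Theorem 2** (Non-Strongly Convex). *Suppose that Assumptions 1 and 2 hold with $\mu=0$, and that $\lambda<1/2$. In epoch $s$, use $\beta_s=2/(s+4)$ and $\eta_s=\gamma_0/\beta_s$. Then*

$$\mathbb E\Delta_S\le\frac1{(S+4)^2}\Big(15\Delta_0+\frac{2\|\tilde x^0-x_*\|^2}{\gamma_0M}\Big).$$

### 4.3 For Lagging Snapshots

Let $\mu>0$. We say that a tuning *cycles* if, for some problem and initial point, two coordinates of $\tilde x^s$ ($s\ge1$) run forever around a regular polygon. We require the problem to satisfy Assumption 1 with

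$$f_1=\dots=f_n,\qquad R(x)=\lambda_1\|x\|_1+\tfrac\mu2\|x\|^2$$

for some $\lambda_1\ge0$. Such a run has no sampling noise, and strong convexity gives $\Delta_s\not\to0$.

**Theorem 3** (Cycles).

*(a) Suppose that $H_M>M/2$, and fix $\gamma_1>0$. There is $c>0$, depending only on $w$ and $\gamma_1$, such that every tuning with $\gamma L\ge\gamma_1$ and $\beta,\theta\le c$ cycles.*

*(b) Suppose that $H_\tau\ge\delta M^2$ for some $\tau$ and $\delta>0$. Let $c=c_0\delta^{16}$, where $c_0$ is a small absolute constant. Every tuning with $\beta,\theta\le c$ and $\min\{M,\gamma LM\}\ge1/c$ cycles.*

Call a tuning *admissible* if $\eta\beta L\le1$. The step size condition in Theorem 1 of [AVR] implies this.

**Corollary 1** (Dichotomy). *Fix a pattern $\mathcal K$, use the weights (2), and let $m=\Theta(n)$.*

*(i) If (4) holds, the complexity $\mathcal O((n+\sqrt{n\kappa})\log(\Delta_0/\epsilon))$ is attained, with an absolute constant.*

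*(ii) If (4) fails and $m$ is large enough, every admissible tuning either cycles or, on some problem, needs $\Omega_{\mathcal K}(\min\{\kappa,n\sqrt\kappa\})$ gradients to divide the objective gap by four.*

For $n\le\kappa\le n^2$, part (ii) matches the last claim of Theorem 1 up to logarithms. In this range, each pattern has either the complexity of Katyusha or that of Prox-SVRG.

**Corollary 2** (Fixed Epoch). *Fix $m$, $K$ and weights with $H_M>M/2$. As $\kappa\to\infty$, no admissible tuning guarantees accuracy $\epsilon$ after $\mathcal O(\sqrt\kappa\log(\Delta_0/\epsilon))$ epochs.*

## 5 Examples

### 5.1 The Selection of $K$

Table 1: Outcomes under the original weights (2).

| Extra steps | Test | Accelerated |
|---|---|---|
| None, all, or the first half | (4) holds | Yes |
| First and last thirds | (4) holds | Yes |
| Middle third | (4) fails | No |
| Second half | (4) fails | No |
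| Multiples of a fixed $q$ dividing $m$ | $\lambda=\frac{q-1}{2q-1}$ | Yes |
| $\{m-1,m\}$, with $m\ge5$ | $H_M=M(1-\frac2m)$ | No, as $\kappa\to\infty$ |

In the second row, the integrand of (4) is nonnegative on $[0,\frac12]$ and antisymmetric about $\frac12$. In the next two rows, it is negative near $0$.

The fifth row is the schedule used in the experiments of [AVR]. The partial sums of $w_j-1$ repeat with period $q+1$ as

$$\tfrac1q,\ \tfrac2q,\ \dots,\ \tfrac{q-1}q,\ \tfrac{q-1}{2q},\ 0,$$

and $H_\tau$ adds the first $\tau-1$ of them. Within the first period, the ratio in (3) peaks at $\tau=q$. Each further period adds terms of the smaller mean $\frac{q-1}{2q}$. This schedule therefore lies just below the threshold $\lambda=1/2$.

### 5.2 The Selection of the Snapshot in MiG

Let $K=\emptyset$, and let $w$ be uniform on a window of $\Omega(m)$ consecutive iterates. The partial sums of $w_j-1$ change sign at most once, from negative to positive, and $H_M=M(\frac{M+1}2-\text{center})$.

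Hence every window centered at or after $(M+1)/2$ has $\lambda=0$ and is accelerated. Corollary 2 applies to every window centered before $M/2$. In particular, omitting the last two iterates from MiG's average destroys its $\sqrt\kappa$ rate.

## 6 Conclusions and Future Work

Second-order stochastic dominance determines exactly which fixed patterns of extra steps accelerate AVR-SExtraGD. Equal weights on all proximal steps make every choice of $K$ safe. We have not determined the exact complexity for intermediate lags $1/2\le\lambda\ll M$. Our upper bound also deteriorates for concentrated weights, such as a last-iterate snapshot, and our negative results concern only the SC algorithm.

## Appendix A: Proofs of the Upper Bounds

### A.1 Key Lemmas

Fix an epoch and condition on its initial state. Let $\Delta$ and $\Delta^+$ be the gaps of the old and new snapshots, and put $\varrho=\rho^M$. Define

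$$\phi_i(y)=f_i(y)-\langle\nabla f_i(\tilde x)-\nabla F(\tilde x),y\rangle,$$

$$r(y)=\beta R\Big(\tilde x+\frac{y-\tilde x}\beta\Big)+(1-\beta)R(\tilde x),\qquad\Psi=F+r-P_*.$$

The $\phi_i$ average to $F$, and $y_j=\operatorname{Prox}^r_\gamma(y_{j-1}-\gamma\nabla\phi_i(y_{j-1}))$. The function $\Psi$ is convex, and $\Psi\ge P-P_*\ge0$. With $\psi_j=\mathbb E\Psi(y_j)$, Jensen's inequality gives

$$\frac M\varrho\,\mathbb E\Delta^+\le\sum_jw_j\psi_j.\tag{5}$$

Let $z_j$ be the first query point of the iteration containing step $j$. If $j$ is the first step of its iteration, put

$$D_j=\mathbb E[F(\tilde x)-F(z_j)-\langle\nabla F(z_j),\tilde x-z_j\rangle],$$

and otherwise put $D_j=0$. Finally, let

$$D=\sum_jD_j,\qquad\mathcal E=\frac1\gamma\sum_j\mathbb E\|y_j-y_{j-1}\|^2.$$

**Lemma 1** (Reused Samples). *There are $\xi_j\ge0$ with*

$$\Xi:=\sum_j\xi_j\le2\gamma L\mathcal E+\sqrt{12\gamma L\mathcal ED}\tag{6}$$

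*such that, for every deterministic $u$,*

$$\psi_j-\Psi(u)\le\frac1{2\gamma}\mathbb E\big[\|y_{j-1}-u\|^2-\|y_j-u\|^2-\|y_j-y_{j-1}\|^2\big]+\xi_j.\tag{7}$$

*Moreover,*

$$\sum_j\psi_j+\frac{\mathcal E}2+(1-\beta)D+\frac{\beta\varrho}{2\eta}\mathbb E\|x_M-x_*\|^2\le\varrho(1-\beta)M\Delta+\frac\beta{2\eta}\|x_0-x_*\|^2+\varrho\,\Xi.\tag{8}$$

*Proof.* Let $i=i_{k(j)}$, and let $\ell_j$ be the linearization of $\phi_i$ at $y_{j-1}$. The proximal subproblem is $\rho/\gamma$-strongly convex, so

$$(\ell_j+r)(y_j)-(\ell_j+r)(u)\le\frac1{2\gamma}\big[\|y_{j-1}-u\|^2-\rho\|y_j-u\|^2-\|y_j-y_{j-1}\|^2\big].\tag{9}$$

Put $\zeta_j=\nabla\phi_i(z_j)-\nabla F(z_j)$. Smoothness of $\phi_i$, convexity of $\phi_i$ at $z_j$, and smoothness of $F$ give, in that order,

$$\begin{aligned}\ell_j(y_j)&\ge\phi_i(y_j)-\tfrac L2\|y_j-y_{j-1}\|^2\\&\ge\phi_i(z_j)+\langle\nabla\phi_i(z_j),y_j-z_j\rangle-\tfrac L2\|y_j-y_{j-1}\|^2\\&\ge F(y_j)+(\phi_i-F)(z_j)-\Big[\tfrac L2\|y_j-y_{j-1}\|^2+\tfrac L2\|y_j-z_j\|^2+\|\zeta_j\|\|y_j-z_j\|\Big].\end{aligned}$$

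Let $\xi_j$ be the expectation of the bracket. Since $z_j$ is independent of $i$, we have $\mathbb E\ell_j(y_j)\ge\mathbb EF(y_j)-\xi_j$. Also $\mathbb E\ell_j(u)\le\mathbb E\phi_i(u)=F(u)$. This proves (7).

The standard variance bound, as used in Katyusha, is

$$\mathbb E_i\|\zeta_j\|^2\le2L[F(\tilde x)-F(z_j)-\langle\nabla F(z_j),\tilde x-z_j\rangle].$$

Each iteration has at most two steps. Thus $\sum_j\mathbb E\|\zeta_j\|^2\le4LD$ and $\sum_j\mathbb E\|y_j-z_j\|^2\le3\gamma\mathcal E$. Cauchy–Schwarz gives (6).

For (8), take $u=\beta x_*+(1-\beta)\tilde x$ in (9). Since $\ell_j$ is affine and $\mathbb E\ell_j(\tilde x)\le F(\tilde x)-D_j$,

$$\mathbb E(\ell_j+r)(u)-P_*\le(1-\beta)(\Delta-D_j).$$

Use $y_j-u=\beta(x_j-x_*)$, multiply by $\rho^{j-1}\in[1,\varrho]$, and sum over $j$. ∎

**Lemma 2** (Almost Convex Curve). *Let $h$ be the greatest convex nonincreasing minorant of $(\psi_1,\dots,\psi_M)$. Then*

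$$\sum_j(\psi_j-h_j)\le3\Xi,\qquad(h_1-h_M)+\tfrac12(h_1-h_2)\le\mathcal E+4\Xi.$$

*Proof.* Define

$$\bar y_j=\mathbb Ey_j,\qquad p_j=\frac{\bar y_j-\bar y_{j-1}}{\sqrt\gamma},\qquad e_j=\|p_j\|^2,$$

$$\chi_j=\xi_j+\frac{\mathbb E\|y_{j-1}-\bar y_{j-1}\|^2-\mathbb E\|y_j-\bar y_j\|^2}{2\gamma}.$$

Then $\sum_je_j\le\mathcal E$. Since $y_0$ is deterministic, $\sum_j\chi_j\le\Xi$.

The mean $\bar y_l$ is deterministic even when $l>j$, so it is a valid choice of $u$ in (7). Using $\Psi(\bar y_l)\le\psi_l$, we obtain

$$\psi_j-\psi_l\le\gamma^{-1/2}\langle p_j,\bar y_l-\bar y_j\rangle+\chi_j\qquad(1\le j,l\le M).\tag{10}$$

Taking $l=j$ shows that $\chi_j\ge0$. Write $g_j=\psi_j-\psi_{j+1}$. The pairs $(j,j+1)$ and $(j+1,j)$ in (10) give $g_j\le\langle p_j,p_{j+1}\rangle+\chi_j$ and $e_{j+1}\le g_j+\chi_{j+1}$. Therefore

$$2g_j\le e_j+e_{j+1}+2\chi_j,\qquad g_j\le e_j+2\chi_j+\chi_{j+1}.\tag{11}$$

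Let $a_*$ minimize $\psi_j$. The minorant touches $\psi$ at $1$ and $a_*$, is affine between consecutive contact points, and is constant after $a_*$.

Consider consecutive contact points $a<b\le a_*$ with $b\ge a+2$. Add (10) with $l=a$ for $a<j\le b$, and with $l=b$ for $a<j<b$. All products $\langle p_j,p_{j'}\rangle$ with $j\ne j'$ cancel, leaving

$$2\sum_{a<j<b}(\psi_j-h_j)\le\psi_a-\psi_b-\sum_{a<j\le b}e_j+2\sum_{a<j\le b}\chi_j.$$

Because $\psi$ lies above its chord on $[a,b]$, we have $g_a\le g_{b-1}$. By (11),

$$\psi_a-\psi_b\le\sum_{a<j<b-1}g_j+2g_{b-1}\le\sum_{a<j\le b}e_j+3\sum_{a<j<b}\chi_j.$$

Thus $\sum_{a<j<b}(\psi_j-h_j)\le\frac52\sum_{a<j\le b}\chi_j$.

On the constant part, sum (10) with $l=a_*$ over $j>a_*$. The inner products add up to $-\frac12\|\sum_{j>a_*}p_j\|^2-\frac12\sum_{j>a_*}e_j\le0$. Hence this part contributes at most $\sum_{j>a_*}\chi_j$, which proves the first claim.

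For the second claim, (11) gives

$$h_1-h_M=\sum_{j<a_*}g_j\le\mathcal E-\frac{e_1}2+\Xi,\qquad h_1-h_2=g_1+(\psi_2-h_2)\le e_1+5\Xi.$$

Add half of the second inequality to the first. ∎

**Lemma 3** (One Epoch). *If $\lambda<1/2$, $\gamma\le\gamma_0$, $\beta\le1/2$ and $\varrho\le2$, then*

$$\frac M\varrho\mathbb E\Delta^++\frac{\beta\varrho}{2\eta}\mathbb E\|x_M-x_*\|^2\le\varrho(1-\beta)M\Delta+\frac\beta{2\eta}\|x_0-x_*\|^2.\tag{12}$$

*Proof.* Write $h_j=h_M+\sum_{\tau=2}^Mc_\tau(\tau-j)_+$ with $c_\tau\ge0$. Then

$$\sum_j(w_j-1)h_j=\sum_\tau c_\tau H_\tau\le\lambda\sum_\tau c_\tau(\tau-\tfrac12)=\lambda\big[(h_1-h_M)+\tfrac12(h_1-h_2)\big].$$

Lemma 2 now yields

$$\sum_jw_j\psi_j\le\sum_j\psi_j+\lambda\mathcal E+(3W-1)\Xi.$$

Combine this with (5) and (8). The total coefficient of $\Xi$ is at most $4W$, and (6) gives

$$4W\Xi\le104W^2\gamma L\mathcal E+\tfrac12D\le(\tfrac12-\lambda)\mathcal E+(1-\beta)D.$$

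These terms are absorbed by the left side of (8). ∎

### A.2 Proof of Theorem 1

The parameters satisfy $\gamma\le\gamma_0$ and $1+\beta/3\le\varrho\le e^{\beta/3}$. Hence $\varrho^3(1-\beta)\le1$. By (12), the potential

$$\frac M\varrho\Delta+\frac{\beta\varrho}{2\eta}\|x_0-x_*\|^2$$

contracts in expectation by the factor $1/\varrho$ in each epoch. Since $\frac\mu2\|\tilde x^0-x_*\|^2\le\Delta_0$, its initial value is at most $\frac M\varrho(1+3\varrho^2)\Delta_0\le\frac{6M}\varrho\Delta_0$. This proves the rate. Each epoch costs $\mathcal O(n+m)$ gradients.

For the last claim, take $\beta=0.9$ and $\eta=\min\{\frac1{250L},\frac1{2\mu M}\}$. Then $\varrho\le e^{1/2}$, and (6) gives

$$\varrho\,\Xi\le124\gamma L\mathcal E+\tfrac1{10}D\le\tfrac12\mathcal E+(1-\beta)D.$$

Since $W\le2$, inequalities (5) and (8) give (12) with $M/(2\varrho)$ in place of $M/\varrho$. As $2\varrho^3(1-\beta)\le1$, the corresponding potential contracts by $1/\varrho\le1/(1+\theta)$, where $1/\theta=\mathcal O(1+\kappa/M)$. ∎

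### A.3 Proof of Theorem 2

Here $\varrho=1$. Divide (12) by $M\beta_s^2$, so that the distance terms have the constant coefficient $1/(2\gamma_0M)$. Since $(1-\beta_s)/\beta_s^2\le1/\beta_{s-1}^2$, the inequalities telescope. Finally, $(1-\beta_1)/\beta_1^2=15/4$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Key Lemmas

We take all $f_i=F$. For now, let $R$ be $\frac\mu2\|x\|^2$ with a nonnegativity constraint on some coordinates. Write $[\cdot]_+$ for the positive part on those coordinates. Put

$$v=\beta x,\qquad\vartheta=1-\rho^{-M}\le\theta,\qquad t_j=\frac{1-\rho^{-j}}\vartheta,\qquad\Gamma=\gamma\sum_{j=1}^M\rho^{-j}\ge\gamma Me^{-\theta}.$$

If $\nabla F=G$ at every query point of an epoch, then $v_j=\rho^{-1}[v_{j-1}-\gamma G]_+$. Solving this recursion gives

$$v_j=[v_0-t_jb]_+,\qquad b=\Gamma G+\vartheta v_0.$$

Let $T$ equal $t_j$ with probability $\nu_j$, and let $\bar t=\mathbb ET$. For $\theta\le1$,

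$$t_j=j/M+\mathcal O(\theta),\qquad\nu_j=(1+\mathcal O(\theta))\,w_j/M.\tag{13}$$

An *orbit* is a periodic sequence of paths $v^s(t)=[v^s(0)-tb^s]_+$, $t\in[0,1]$, with $v^{s+1}(0)=v^s(1)$. It determines unique periodic snapshots $X^s$, query points $y^s(t)$ and forces $a^s$ through

$$X^{s+1}=(1-\beta)X^s+\mathbb Ev^s(T),\qquad y^s(t)=(1-\beta)X^s+v^s(t),\qquad a^s=b^s-\vartheta v^s(0).$$

**Lemma 4** (Realization). *Let $\beta<1$, and suppose that an orbit satisfies*

$$\big\langle a^s-a^{s'},\ y^s(t)-a^s/(\Gamma L)\big\rangle\ge0\qquad\text{for all }s,s',t.\tag{14}$$

*Then Algorithm 1 follows a translate of this orbit from its second epoch on, for some Elastic-Net regularized problem with one additional coordinate.*

*Proof.* Let $G^s=a^s/\Gamma$ and $f=\max_s\langle G^s,\cdot\rangle$. The Moreau envelope

$$F(y)=\min_u\{f(u)+\tfrac L2\|u-y\|^2\}$$

is convex and $L$-smooth, and $\nabla F(y)=G$ exactly when $G\in\partial f(y-G/L)$. Thus (14) gives $\nabla F(y^s(t))=G^s$.

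To enter the orbit, start at

$$\tilde x^0=\frac{X^2-\bar t\,v^2(0)}{1-\bar t\beta}.$$

This point is feasible, since $X^2\ge\mathbb Ev^1(T)\ge\bar t\,v^2(0)$ on constrained coordinates. The straight path from $\beta\tilde x^0$ to $v^2(0)$ produces the snapshot $X^2$. Let $G^{\rm in}$ be the constant gradient that generates this path.

Add a constrained coordinate with initial value $Z$. Include the affine piece $\langle G^{\rm in},y\rangle+y_{\rm new}-C$ in the maximum defining $f$. Along the intended run, the new coordinates of $x$ and $\tilde x$ are nonincreasing. The latter drops by at least $\beta(1-1/\rho)Z$ after the first epoch.

Consequently, $y_{\rm new}$ at every first-epoch query exceeds its value at every later query by at least $(1-\beta)\beta(1-1/\rho)Z$. The other coordinates are bounded independently of $Z$. Take $Z$ large and $C$ in the middle of this gap. The new piece then determines the gradient in the first epoch and is inactive afterwards.

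It remains to change the regularizer. The run is bounded, so translating the unconstrained coordinates makes all iterates nonnegative. Replace the constraints by the penalty $2\lambda_1\sum_i(x_i)_-=\lambda_1\|x\|_1-\lambda_1\sum_ix_i$. For large $\lambda_1$, this changes no step of the run. Moving all linear terms from $R$ to $F$ also changes no step, and leaves the Elastic-Net regularizer. ∎

Our orbits have period $N$ and advance by a fixed orthogonal map. Define

$$\Lambda_l(t)=\langle a^0,y^0(t)-y^l(t)\rangle.$$

By symmetry, (14) reduces to

$$\Lambda_l(t)\ge\frac{\langle a^0-a^{-l},a^0\rangle}{\Gamma L}\qquad(1\le|l|\le N/2,\ t\in[0,1]).\tag{15}$$

In this range, $\sigma_l=\sin(\pi l/N)/\sin(\pi/N)$ has the sign of $l$, and $|\sigma_l|\ge\max\{1,2|l|/\pi\}$. In the next two lemmas, $N$ is large, $\beta,\vartheta\le N^{-4}$, and the implied constants are absolute.

**Lemma 5** (Rotation Block). *There is an unconstrained planar orbit whose snapshots form a regular $N$-gon, with $\|a^0\|=\mathcal O(1)$ and*

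$$\Lambda_l(t)=\tfrac12\sigma_l^2+\bar t\sigma_l+\mathcal O(\sigma_l^2/N),\qquad\langle a^0-a^{-l},a^0\rangle=\mathcal O(\sigma_l^2/N^2).$$

*Proof.* Identify the plane with $\mathbb C$, and let $\varphi=2\pi/N$ and $\omega=e^{\mathrm i\varphi}$. Take

$$v^s(t)=\omega^s\Big(\frac1{\omega-1}+t\Big),\qquad\text{so that}\qquad X^s=\omega^s\,\frac{(\omega-1)^{-1}+\bar t}{\omega-1+\beta}.$$

First set $\beta=\vartheta=0$ in the formulas, keeping $\bar t$ fixed. Then $a^0=-1$ and

$$y^0(t)=-\frac1{4\sin^2(\varphi/2)}+t-\frac{\bar t}2-\frac{\mathrm i\bar t}2\cot\frac\varphi2.$$

Therefore

$$\Lambda_l(t)=\operatorname{Re}[(\omega^l-1)y^0(t)]=\tfrac12\sigma_l^2+\bar t\sigma_l\cos\frac\varphi2\cos\frac{l\varphi}2-(1-\cos l\varphi)\Big(t-\frac{\bar t}2\Big),$$

which has the claimed form.

Restoring $\beta$ and $\vartheta$ changes $a^0$ by $\mathcal O(N^{-3})$ and $y^0(t)$ by $\mathcal O(1/N)$. Since $|y^0(t)|=\mathcal O(N^2)$, it changes $\Lambda_l$ by $\mathcal O(1/N)$. Finally, $\langle a^0-a^{-l},a^0\rangle=|a^0|^2(1-\cos l\varphi)$. ∎

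The second block realizes a hinge-shaped objective curve. Each coordinate of $v$ grows slowly over $J$ epochs. It is then driven to zero within a fraction $\alpha$ of one epoch, where the proximal operator stops it.

**Lemma 6** (Stopping Block). *Let $N=J^2$, $\alpha\in(0,1]$ and $g=\mathbb E(\alpha-T)_+/\alpha^2-\frac12$. There is an orbit in $\mathbb R_+^N$ with $\|a^0\|=\mathcal O(1/\alpha)$ and*

$$\Lambda_l(t)\ge-g\operatorname{sign}(l)-\mathcal O\big(|l|/(J\alpha)\big).$$

*Proof.* Index coordinates modulo $N$, and let coordinate $q$ of $v^s(t)$ be $V_{q+s}(t)$, where

$$V_q(t)=\frac{J+q+t}J\quad(-J\le q\le-1),\qquad V_0(t)=(1-t/\alpha)_+,$$

and $V_q=0$ otherwise. This is an orbit. The vector $b^0$ has entries $-1/J$ for $-J\le q\le-1$, entries $1/\alpha$ for $q=0,1$, and zeros elsewhere. Also $\|a^0-b^0\|_1\le\vartheta(J+1)$.

Write $X_q$ and $Y_q(t)$ for the coordinates of $X^0$ and $y^0(t)$, and put $\bar V_q=\mathbb EV_q(T)$. Periodicity gives

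$$0\le\beta X_q\le\frac{\beta(J+1)}{1-(1-\beta)^N}=\mathcal O(1/J).$$

For $|q|\le N/2+J$, it follows that

$$Y_{q+1}(t)-Y_q(t)=(1-\beta)(\bar V_q-\beta X_q)+V_{q+1}(t)-V_q(t)=U_q+\mathcal O(1/J),$$

where

$$U_q=\begin{cases}(1+q/J)_+,&q\le-2,\\V_0(t),&q=-1,\\\bar V_0-V_0(t),&q=0,\\0,&q\ge1.\end{cases}$$

Up to an error $\mathcal O(1/(J\alpha))$, the increment $\langle a^0,y^{l+1}(t)-y^l(t)\rangle$ therefore equals

$$\frac{U_l+U_{l+1}}\alpha-\frac1J\sum_{q=l-J}^{l-1}U_q.$$

Note that $\bar V_0/\alpha=\frac12+g$. For $l\in\{-1,0\}$, the subtracted average is $\frac12+\mathcal O(1/J)$. Up to the same error, the increment is:

- at least $0$ for $l\le-2$, because $U_{l+1}\ge0$ and $U_l\ge U_q\ge0$ for $q<l$;
- equal to $g$ for $l=-1$;
- at most $g$ for $l=0$;
- at most $0$ for $l\ge1$, because only $U_0\ge-1$ can be negative.

Summing the increments between $0$ and $l$ proves the claim. ∎

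### B.2 Proof of Theorem 3

*(a)* The condition $H_M>M/2$ is equivalent to $\sum_jjw_j/M^2<1/2$. By (13), $\frac12-\bar t$ is bounded below by a positive constant for small $\theta$. Lemma 5 gives

$$\Lambda_l(t)\ge\big(\tfrac12-\bar t-\mathcal O(1/N)\big)\sigma_l^2,$$

while the right side of (15) is $\mathcal O(\sigma_l^2/(N^2\gamma_1))$. Choose $N$ large, then $c\le N^{-4}$ small, and apply Lemma 4.

*(b)* Let $\alpha=\tau/M$. By (13),

$$\mathbb E(\alpha-T)_+=\frac{H_\tau+\tau(\tau-1)/2}{M^2}+\mathcal O(\theta)\ge\frac{\alpha^2}2+\frac\delta2.$$

The left side is at most $\alpha$. Hence $\alpha\ge\delta/2$ and $\delta/2\le g\le2/\delta$.

Take the product of the stopping block with the rotation block scaled by $\sqrt A$, where $A=g/(\bar t+\frac14)$. The quantities $\Lambda_l$ add. With $\sigma=|\sigma_l|\ge1$,

$$\frac{\Lambda_l(t)}A\ge\frac{\sigma^2}2+\operatorname{sign}(l)\Big(\bar t(\sigma-1)-\frac14\Big)-\mathcal O\Big(\frac{\sigma^2}{J\delta^2}\Big).$$

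For $l>0$, the main terms are at least $\frac{\sigma^2}2-\frac14$. For $l<0$, they are at least $\frac{\sigma^2}2-\sigma+\frac54$. Both expressions are at least $\sigma^2/4$.

Taking $J=\lceil C/\delta^2\rceil$ for a large absolute constant $C$ gives $\Lambda_l(t)\ge A/8\ge\delta/20$. Since $\|a^0\|^2=\mathcal O(\delta^{-2})$, condition (15) holds once $\Gamma L\ge C'\delta^{-3}$. This requirement and $\beta,\vartheta\le J^{-8}$ follow from the hypotheses when $c_0$ is small. Lemma 4 completes the proof. ∎

### B.3 Proofs of Corollaries 1 and 2

We first relate (3) to (4). Extend $w$ to the step function equal to $w_j$ on $(j-1,j]$, and put

$$\hat H(z)=\int_0^M(w(t)-1)(z-t)_+\,dt.$$

Direct integration gives

$$H_\tau=\hat H(\tau-\tfrac12)-\frac{w_\tau-1}8.\tag{16}$$

Let $Q(u)=(u+|\mathcal K\cap[0,u]|)/(1+|\mathcal K|)$. If $U$ is uniform on $[0,1]$, then $MQ(U)$ has density $w/M$. Since $Q$ is increasing,

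$$\frac{\hat H(M\alpha)}{M^2}=\mathbb E(\alpha-Q(U))_+-\frac{\alpha^2}2=\max_{p\in[0,1]}\Big\{\alpha p-\int_0^pQ\Big\}-\frac{\alpha^2}2.$$

Maximizing over $\alpha\in[0,1]$ yields

$$\frac{\max_{[0,M]}\hat H}{M^2}=\frac1{1+|\mathcal K|}\max_{p\in[0,1]}\int_0^p\big(u|\mathcal K|-|\mathcal K\cap[0,u]|\big)\,du.\tag{17}$$

If (4) holds, then $\hat H\le0$. By (16), $H_\tau\le1/8$, and $H_1=0$. Thus $\lambda\le1/12$. Since $W\le2$, Theorem 1 proves Corollary 1(i).

If (4) fails, the right side of (17) is a positive constant. As $\hat H$ is $M$-Lipschitz, (16) gives $\max_\tau H_\tau\ge\delta M^2$ for some $\delta=\delta(\mathcal K)>0$ and all large $m$. By Theorem 3(b), a tuning that does not cycle must have $\gamma LM<1/c$ or $\max\{\beta,\theta\}>c$. Admissibility gives

$$\beta\theta=\gamma LM/\kappa\le M/\kappa.$$

In the two cases we obtain, respectively,

$$\min\{\beta,\theta\}\le(c\kappa)^{-1/2}\qquad\text{or}\qquad\min\{\beta,\theta\}\le M/(c\kappa).$$

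Now take $F=0$, $R(x)=\frac\mu2x^2$ and $\tilde x^0=1$. Then

$$\tilde x^S\ge\max\{(1-\beta)^S,\rho^{-MS}\}\ge1-S\min\{\beta,\theta\}.$$

Dividing the gap by four therefore takes at least $1/(2\min\{\beta,\theta\})$ epochs. Each costs at least $n+M$ gradients, which proves Corollary 1(ii).

For Corollary 2, the same problem shows that the stated guarantee forces $\beta,\theta=\Omega(\kappa^{-1/2})$. Since $M$ is fixed and $\beta\theta=\gamma LM/\kappa\le M/\kappa$, it follows that $\gamma L=\Omega(1)$ and $\beta,\theta\to0$. By Theorem 3(a), the tuning cycles for large $\kappa$, a contradiction. ∎
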